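\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\rm T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Double Exponential Tilting for Positive and Unlabeled Data:\\ A Short Proof of the Limit Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Yeh, Zhang, Tian and Li introduced the double exponential tilting model for positive and unlabeled data and showed that its maximum empirical likelihood estimator and Lagrange multipliers are jointly asymptotically normal. This paper gives a short proof. An exact change of variables removes the normalizing constraints, and the estimator becomes an explicit function of an ordinary binary regression fit. The asymptotic covariance follows in closed form. The same change of variables reduces a hypothesis on the mixture proportion to one bounded moment constraint and yields both chi-square limits of the original paper. We assume a fixed sampling fraction, an interior mixture proportion, a labeling rule, a second-moment condition, nonsingular information and an identifiability condition. The last two are automatic when the features have a density and the two tilts differ. In that case the results hold for the global maximizer without any compactness assumption.
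\end{abstract}

\section{Introduction}

\subsection{Positive and Unlabeled Data}

In a positive and unlabeled (PU) study, one sample is known to consist of positive cases, and a second sample mixes positive and negative cases whose labels are hidden. Case-control studies with undiagnosed controls and presence-only surveys are of this kind. \citet{liu} allow the positive cases of the two samples to have different distributions. Their double exponential tilting model (DETM) treats each hidden class as an exponential tilt of the labeled one, and they fit it by empirical likelihood (EL).

\subsection{Notation and Motivations}

The source sample $x_1,\dots,x_n\in\R^p$ is i.i.d.\ from $P_s$. The target sample $x_{n+1},\dots,x_N$ is i.i.d.\ from $P_t$, is independent of the source sample, and has size $m=N-n$. As in \citet{liu}, $c=m/N\in(0,1)$ is held fixed as $N\to\infty$. A superscript $o$ marks a true value, and $z=(1,x\T)\T$.

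Let $d_i=1\{i>n\}$ record the sample to which $x_i$ belongs. We write $\PN$ for the average over the pairs $(d_i,x_i)$. We write $\E$ for expectation over a pair $(D,X)$ with $\Pr(D=1)=c$, where $X\sim P_s$ given $D=0$ and $X\sim P_t$ given $D=1$.

The central theorem of \citet{liu}, their Theorem~2, gives the joint normal limit of $2p+3$ parameters and two implicitly defined Lagrange multipliers. Together these form a saddle point of a function of $2p+5$ variables. Our aim is to prove the theorem without analyzing that saddle point. The idea is to regress on the indicator $d_i$, which is always observed.

\subsection{Related Work and Challenges}

The usual route to such theorems is that of \citet{ql}: expand the equations for the parameters and multipliers together, and invert a partitioned matrix. According to \citet{sang}, these are the techniques used by \citet{liu}. Parallel results for open-set label shift are given by \citet{osls}.

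Fitting a binary regression to retrospective samples is a classical idea. It is due to \citet{anderson} and \citet{pp} for logistic regression, and was extended to multiplicative-intercept models by \citet{ww} and \citet{sw}. \citet{li96} use the sample indicator for contaminated controls with a single tilt. \citet{qz} split an EL into marginal and conditional factors, and \citet{qin} combines a parametric likelihood with an EL under moment constraints. The shift of intercepts used below also appears in the M-step of \citet{liu}.

The closest recent work is \citet{sang}, followed by \citet{lxs}. For models in which the two positive distributions coincide, they find the multiplier in closed form at the maximum and obtain a binary likelihood. They then develop asymptotic theory for spline and neural network estimators, respectively.

Three points need attention in the DETM. The mixture proportion is not a parameter of the binary regression. The closed form of the multipliers is lost when that proportion is held fixed. Finally, the likelihood is not concave, so a local expansion does not locate the global maximizer.

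\subsection{Contributions and Overview}

Under Conditions (C1)--(C4) of Section~\ref{sec:theory}, summarized in the abstract, this paper does the following.
\begin{itemize}
\item It proves the normal limit from one exact identity and one Taylor expansion of a binary log-likelihood. No multiplier is expanded, and the covariance is explicit.
\item It derives both chi-square limits from the same identity. The test for the mixture proportion needs only a scalar constraint and the Cauchy--Schwarz inequality.
\item It proves consistency of the global maximizer, rather than assuming it.
\end{itemize}
Apart from calculus, the law of large numbers and the central limit theorem, the only outside tool is the Vapnik--Chervonenkis theorem for intersections of half-spaces.

The proofs, regularity conditions and covariance formula of \citet{liu} are in a supplement that we were unable to consult. We therefore state our own conditions and cannot compare them with theirs line by line. Proposition~\ref{prop:cond} and Remark~\ref{rem:cond} relate them to the customary ones. Whenever both sets of conditions hold, the two covariance matrices agree, because they describe the same limit.

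Section~\ref{sec:model} recalls the model, Section~\ref{sec:est} gives the identity, and Section~\ref{sec:theory} states the limit theorems, numbered as in \citet{liu}. Section~\ref{sec:end} concludes. Complete proofs follow in the supplementary sections.

\section{Model}\label{sec:model}

\subsection{Double Exponential Tilting Model}

Let $\theta=(\alpha_1,\alpha_2,\beta_1,\beta_2,\pi)$, and put $\pi_1=\pi$ and $\pi_2=1-\pi$. Define
\[
\Lambda_k(x)=e^{\alpha_k+x\T\beta_k},\qquad r_\theta=\pi_1\Lambda_1+\pi_2\Lambda_2 .
\]
The DETM states that $dP_t=r_{\theta^o}\,dP_s$ and $\int\Lambda_k^o\,dP_s=1$ for $k=1,2$. The law $P_s$ is unspecified. A dagger denotes exchange of the two components, so $\theta^\dagger=(\alpha_2,\alpha_1,\beta_2,\beta_1,1-\pi)$.

\begin{theorem}[Identifiability]\label{th:id}
Suppose that $\theta$ and $\theta^*$ both satisfy the normalizations under $P_s$, and that $0<\pi<1$ and $\beta_1\ne\beta_2$. If $r_\theta=r_{\theta^*}$ on $\R^p$, or merely on a set of positive Lebesgue measure, then $\theta^*=\theta$ or $\theta^*=\theta^\dagger$.
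\end{theorem}

\begin{remark}
The two nondegeneracy assumptions are not printed in Theorem~1 of \citet{liu}, but they are needed. If $\beta_1=\beta_2$, then $\pi$ is arbitrary. If $\pi\in\{0,1\}$, then one tilt is arbitrary.
\end{remark}

\subsection{The Induced Binary Regression}

Let $\eta=(\eta_1,\eta_2)\in\R^{2p+2}$ with $\eta_k=(\gamma_k,\beta_k)$, and set
\[
w_0(x;\eta)=\frac1{1+e^{z\T\eta_1}+e^{z\T\eta_2}},\qquad
w_k(x;\eta)=e^{z\T\eta_k}w_0(x;\eta),\qquad q_\eta=w_1+w_2 .
\]
For $0<\pi<1$, let $\eta(\theta)$ have the slopes of $\theta$ and the intercepts
\begin{equation}\label{eq:shift}
\gamma_k=\alpha_k+\log\{c\pi_k/(1-c)\}.
\end{equation}
Thus $\theta$ and $(\eta(\theta),\pi)$ are smooth functions of each other. At $\eta=\eta(\theta)$,
\begin{equation}\label{eq:w}
w_0=\frac{1-c}{1-c+cr_\theta},\qquad w_k=\frac{c\pi_k\Lambda_k}{1-c+cr_\theta}.
\end{equation}
Put $\eta^o=\eta(\theta^o)$. The law of $X$ is $(1-c+cr_{\theta^o})\,dP_s$. Hence $\Pr(D=1\mid X)=q^o(X)$ and $\E w_k^o=c\pi_k^o$ for $k=1,2$.

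\section{Parameter Estimation}\label{sec:est}

\subsection{Empirical Likelihood Method}

Call a positive probability vector $(p_i)$ feasible for $\theta$ if $\sum_ip_i\Lambda_k(x_i)=1$ for $k=1,2$. The profile log-EL of \citet{liu} is
\[
\ell_N(\theta)=\max_{(p_i)\ \rm feasible}\ \sum_{i=1}^N\{\log(Np_i)+d_i\log r_\theta(x_i)\},
\]
with $\max\emptyset=-\infty$. The maximum EL estimator (MELE) $\wh\theta$ maximizes $\ell_N$ over a parameter space $\Theta\subset\R^{2p+2}\times(0,1)$. Its multipliers $(\wh\lambda_1,\wh\lambda_2)$ are defined by writing the optimal weights as
\begin{equation}\label{eq:mult}
\wh p_i=N^{-1}\Big[1+\sum_{k=1}^2\wh\lambda_k\{\wh\Lambda_k(x_i)-1\}\Big]^{-1}.
\end{equation}
This determines them unless $\wh\Lambda_1-1$ and $\wh\Lambda_2-1$ are linearly dependent on the sample. In that case we take the solution given in Theorem~\ref{th:main}.

\subsection{Removing the Constraints}

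Write $f_\eta(d,x)=q_\eta(x)^dw_0(x;\eta)^{1-d}$. Up to a constant, the binary log-likelihood is
\[
L(\eta)=\sum_{i=1}^N\log f_\eta(d_i,x_i)-n\log(1-c)-m\log c .
\]
For any $\eta$ and any positive probability vector $g$, let $\mu_k=\sum_ig_iw_k(x_i;\eta)$ for $k=0,1,2$. Let $\tau(\eta,g)$ be the value of $\theta$ that has the slopes of $\eta$ and
\[
\alpha_k=\gamma_k-\log(\mu_k/\mu_0),\qquad \pi=\mu_1/(\mu_1+\mu_2).
\]

\begin{proposition}\label{prop:key}
For every $\theta$ with $0<\pi<1$,
\begin{equation}\label{eq:key}
\ell_N(\theta)=\max_{(\eta,g):\ \tau(\eta,g)=\theta}\Big\{L(\eta)+\sum_{i=1}^N\log(Ng_i)\Big\}.
\end{equation}
When finite, the maximum is attained at $\eta=\eta(\theta)$ and $g_i=p_i\{1-c+cr_\theta(x_i)\}$, where the $p_i$ are the optimal EL weights. For this pair, $\mu_k=c\pi_k$ for $k=1,2$.
\end{proposition}

Once $\theta$ is free, so are $\eta$ and $g$. The sum in \eqref{eq:key} is at most zero, and it vanishes only at the uniform vector $\bar g=(1/N,\dots,1/N)$. Only the maximization of $L$ remains.

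\section{Theoretical Results}\label{sec:theory}

\subsection{Statistical Inference}

We use the following conditions.
\begin{itemize}
\item[(C1)] $\Theta$ contains a neighborhood of $\theta^o$, and its closure does not contain $\theta^{o\dagger}$.
\item[(C2)] $\E\{\|z\|^2\sup_{\|\eta-\eta^o\|\le\delta}q_\eta(X)\}<\infty$ for some $\delta>0$.
\item[(C3)] The $2p+2$ coordinates of $(\Lambda_1^oz,\Lambda_2^oz)$ are linearly independent modulo $P_s$-null sets.
\item[(C4)] If $\theta_j\in\Theta$ and $q_{\eta(\theta_j)}(X)\to q^o(X)$ in probability, then the distance from $\eta(\theta_j)$ to $\{\eta^o,\eta^{o\dagger}\}$ tends to zero.
\end{itemize}

\begin{proposition}\label{prop:cond}
Let $0<\pi^o<1$.
\begin{itemize}
\item[(a)] (C2) holds if $\E\|X\|^2<\infty$. It also holds if $\int e^{x\T\beta}dP_s<\infty$ for all $\beta$ near $\beta_1^o$ and near $\beta_2^o$.
\item[(b)] If $P_s$ has a Lebesgue density and $\beta_1^o\ne\beta_2^o$, then (C3) and (C4) hold for every $\Theta$.
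\item[(c)] For any $P_s$, (C4) holds if $\Theta$ is compact and identifies $\eta^o$, meaning that $\theta\in\Theta$ and $r_\theta=r_{\theta^o}$ a.s.\ imply $\eta(\theta)\in\{\eta^o,\eta^{o\dagger}\}$. Under (C3), every sufficiently small closed ball about $\theta^o$ has this property.
\end{itemize}
\end{proposition}

\begin{remark}\label{rem:cond}
Condition (C1) is a labeling rule of the kind assumed by \citet{liu}, for example $\pi<1/2$ when $\pi^o<1/2$. Condition (C3) is nonsingularity of the information. Indeed, suppose $\sum_k\pi_k^o\Lambda_k^oz\T u_k=0$ a.s.\ for some $u\ne0$. Moving $\eta$ in the direction $u$, and $\pi_k$ at the rate $\pi_k^o\int\Lambda_k^oz\T u_k\,dP_s$, leaves the target density and both normalizations unchanged to first order. By Proposition~\ref{prop:cond}(c), (C4) can be dropped for the local maximizer near $\theta^o$, whether or not the features are continuous.
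\end{remark}

To state the main theorem, define the bounded function
\[
h_\eta=(1-\pi^o)\,w_1(\cdot;\eta)-\pi^o\,w_2(\cdot;\eta).
\]
With $\nabla=\partial/\partial\eta$ and all terms evaluated at $\eta^o$, put
\[
s=\nabla\log f=\frac{D-q}{q}\binom{w_1z}{w_2z},\quad J=\E ss\T,\quad b=\E\nabla h,\quad v=\E h^2,\quad \sigma^2=v+b\T J^{-1}b .
\]
Condition (C3) makes $J$ positive definite and $v$ positive. Let $e\in\R^{2p+2}$ have ones at the two intercepts and zeros elsewhere. Let $A$ be the Jacobian at $(\eta^o,\pi^o)$ of the map $(\eta,\pi)\mapsto(c\pi,c(1-\pi),\theta)$ given by \eqref{eq:shift}.

\begin{theorem}\label{th:main}
Assume the DETM and (C1)--(C4). With probability tending to one, the MELE exists, is unique, and satisfies $\wh\lambda_1=c\wh\pi$ and $\wh\lambda_2=c(1-\wh\pi)$. Moreover,
\[
\sqrt N\{\wh\lambda_1-c\pi^o,\ \wh\lambda_2-c(1-\pi^o),\ (\wh\theta-\theta^o)\T\}\T\xrightarrow{d}N(0,\Sigma),
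\]
where
\[
\Sigma=A\Omega A\T,\qquad
\Omega=\begin{pmatrix}J^{-1}-\dfrac{ee\T}{c(1-c)}&J^{-1}b/c\\[8pt] b\T J^{-1}/c&\sigma^2/c^2\end{pmatrix}.
\]
\end{theorem}

The two EL ratio statistics of \citet{liu} are
\[
R_N=2\Big\{\ell_N(\wh\theta)-\sup_{\Theta:\ \alpha_1=0,\ \beta_1=0}\ell_N\Big\},\qquad
R_N^*(\pi^o)=2\Big\{\ell_N(\wh\theta)-\sup_{\Theta:\ \pi=\pi^o}\ell_N\Big\}.
\]

\begin{theorem}\label{th:wilks}
Assume the DETM and (C1)--(C4).
\begin{itemize}
\item[(a)] If $\alpha_1^o=0$ and $\beta_1^o=0$, then $R_N\xrightarrow{d}\chi^2_p$.
\item[(b)] $R_N^*(\pi^o)\xrightarrow{d}\chi^2_1$.
\end{itemize}
\end{theorem}

\subsection{Approximation of the Bayes Classifier}

The posterior probability of a positive label in the target sample is $\phi(x;\theta)=\pi\Lambda_1(x)/r_\theta(x)$.

\begin{theorem}\label{th:bayes}
Under the DETM and (C1)--(C4), $\int|\phi(x;\wh\theta)-\phi(x;\theta^o)|\,dP_t=O_p(N^{-1/2})$.
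\end{theorem}

\section{Concluding Remarks}\label{sec:end}

Identity \eqref{eq:key} explains the form of the results. The slopes are binary regression coefficients. The estimate $\wh\pi$ is a sample average of fitted probabilities divided by $c$, and its variance has one term for the averaging and one for the fitting. The goodness-of-fit test has $p$ degrees of freedom rather than $p+1$ because it restricts only the slope $\beta_1$ of the regression. Boundary proportions and coinciding tilts are nonregular cases and are not treated here.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Materials}

\section{Proof of Proposition \ref{prop:key}}

Given $(\eta,g)$, let $\theta=\tau(\eta,g)$ and $p_i=g_iw_0(x_i;\eta)/\mu_0$. Then $p_i\Lambda_k(x_i)=g_iw_k(x_i;\eta)/\mu_k$, so $(p_i)$ is feasible for $\theta$. Also
\[
g_iw_0(x_i;\eta)=\mu_0\,p_i,\qquad g_iq_\eta(x_i)=(1-\mu_0)\,p_i\,r_\theta(x_i).
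\]
Use the first equation for $i\le n$ and the second for $i>n$, and sum the logarithms:
\[
L(\eta)+\sum_i\log(Ng_i)=\sum_i\{\log(Np_i)+d_i\log r_\theta(x_i)\}
+\Big\{n\log\frac{\mu_0}{1-c}+m\log\frac{1-\mu_0}{c}\Big\}.
\]
The last brace is at most zero and vanishes at $\mu_0=1-c$. This proves ``$\ge$'' in \eqref{eq:key}.

Conversely, given $\theta$ and feasible $(p_i)$, take $\eta=\eta(\theta)$ and $g_i=p_i\{1-c+cr_\theta(x_i)\}$. By \eqref{eq:w}, $\mu_0=1-c$ and $\mu_k=c\pi_k$. So $g$ is a probability vector, the construction above returns $\theta$ and $(p_i)$, and the last brace is zero. \qed

\section{Proof of Theorem \ref{th:main}}\label{sec:pf}

We use two standard facts, each obtained by treating the two samples separately.

First, let $F_\eta$ be continuous in $\eta$ and dominated near $\eta_*$ by an integrable function. For each $\epsilon>0$ there is a ball about $\eta_*$ on which
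\begin{equation}\label{eq:lln}
|\PN F_\eta-\E F_{\eta_*}|\le\epsilon\quad\text{with probability tending to one.}
\end{equation}
To see this, apply the law of large numbers to $F_{\eta_*}$ and to the supremum of $|F_\eta-F_{\eta_*}|$ over the ball, whose mean tends to zero with the radius. The $j$th derivatives of $\log f_\eta$, $j=1,2$, are bounded by a constant times $(d+q_\eta)\|z\|^j$, and $\nabla w_k$ is bounded by a constant times $q_\eta\|z\|$. By (C2), $s$ is square integrable and \eqref{eq:lln} applies at $\eta^o$ to all these derivatives.

Second, for square-integrable $F$, the vector $\sqrt N(\PN F-\E F)$ is asymptotically centered normal with covariance
\begin{equation}\label{eq:clt}
\E\Cov(F\mid D)=\Cov(F)-\frac{\Cov(F,D)\Cov(F,D)\T}{c(1-c)}.
\end{equation}

Statements about random objects below hold with probability tending to one, in outer probability where necessary.

\subsection{Consistency}

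The argument is of the type used by \citet{wald} and \citet{vdg}.

\begin{lemma}\label{lem:cons}
The set $S_N=\{\theta\in\Theta:\ell_N(\theta)\ge L(\eta^o)-\sqrt N\}$ satisfies $\sup_{\theta\in S_N}\|\theta-\theta^o\|=o_p(1)$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and $d\in\{0,1\}$. As a function of $(z\T\eta_1,z\T\eta_2)$, $\log(f_\eta+\epsilon)$ extends continuously to the compact square $[-\infty,\infty]^2$. It is therefore a uniform limit of step functions on rectangles. The preimage in $\R^p$ of a rectangle is an intersection of at most four half-spaces. Empirical frequencies converge to probabilities uniformly over all such intersections \citep{vc}. Hence
\[
\sup_\eta|(\PN-\E)\log(f_\eta+\epsilon)|=o_p(1).
\]
Let $H^2(\eta)=\E\sum_{d=0}^1\{f_\eta(d,X)^{1/2}-f^o(d,X)^{1/2}\}^2$. From $\log t\le2(\sqrt t-1)$,
\[
\E\log\frac{f_\eta+\epsilon}{f^o}\le2\,\E\sum_{d=0}^1(\sqrt{f_\eta}+\sqrt\epsilon)\sqrt{f^o}-2\le-H^2(\eta)+3\sqrt\epsilon .
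\]
Since $\E|\log f^o|\le\log2$ and $\epsilon$ is arbitrary, it follows that
\[
N^{-1}\{L(\eta)-L(\eta^o)\}\le-H^2(\eta)+o_p(1)\quad\text{uniformly in }\eta .
\]
The same inequality for $\log t$ gives $N^{-1}\sum_i\log(Ng_i)\le-\sum_i(\sqrt{g_i}-N^{-1/2})^2$.

For $\theta\in S_N$, take the optimal pair $(\eta,g)$ of Proposition~\ref{prop:key}. The two bounds force $H(\eta)=o_p(1)$ and, by Cauchy--Schwarz, $\sum_i|g_i-1/N|=o_p(1)$, uniformly over $S_N$. By (C4), $\eta=\eta(\theta)$ approaches $\{\eta^o,\eta^{o\dagger}\}$. Moreover,
\[
c\pi=\mu_1=\PN w_1(\cdot;\eta)+o_p(1).
\]
By \eqref{eq:lln}, $\pi$ is close to $\pi^o$ when $\eta$ is close to $\eta^o$, and close to $1-\pi^o$ when $\eta$ is close to $\eta^{o\dagger}$. So $\theta$ approaches $\{\theta^o,\theta^{o\dagger}\}$, and (C1) excludes the second point.
\end{proof}

\subsection{The Normal Limit}

\paragraph{Step 1: the regression.}
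Differentiating $\sum_df_\eta(d,x)=1$ gives $\E(s\mid X)=0$ and $-\E\nabla^2\log f^o=J$. By \eqref{eq:lln}, $-N^{-1}\nabla^2L\ge J/2$ on some fixed closed ball $B$ about $\eta^o$. Also $N^{-1}\nabla L(\eta^o)=\PN s=O_p(N^{-1/2})$. Hence $L$ has a unique maximizer $\wh\eta$ on $B$, and it lies within $O_p(N^{-1/2})$ of $\eta^o$. Expanding $\nabla L(\wh\eta)=0$ yields
\begin{equation}\label{eq:eta}
\wh\eta-\eta^o=\PN J^{-1}s+o_p(N^{-1/2}).
\end{equation}
Since $e\T\nabla\log f_\eta=d-q_\eta$, the score equation also gives $\PN q_{\wh\eta}=c$.

\paragraph{Step 2: the MELE.}
Define $\wh\theta=\tau(\wh\eta,\bar g)$. By \eqref{eq:lln}, $\wh\theta\to\theta^o$ in probability, so $\wh\theta\in\Theta$. By \eqref{eq:key}, $\ell_N(\wh\theta)\ge L(\wh\eta)\ge L(\eta^o)$.

Any $\theta\in\Theta$ with $\ell_N(\theta)\ge\ell_N(\wh\theta)$ therefore lies in $S_N$, so $\eta(\theta)\in B$ by Lemma~\ref{lem:cons}. With the optimal $g$ of Proposition~\ref{prop:key},
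\begin{equation}\label{eq:squeeze}
L(\wh\eta)\le\ell_N(\theta)=L(\eta(\theta))+\sum_i\log(Ng_i)\le L(\wh\eta).
\end{equation}
Equality forces $\eta(\theta)=\wh\eta$ and $g=\bar g$, that is, $\theta=\wh\theta$. So $\wh\theta$ is the unique MELE. Its weights are $\wh p_i=N^{-1}\{1-c+cr_{\wh\theta}(x_i)\}^{-1}$, which is \eqref{eq:mult} with $\wh\lambda_k=c\wh\pi_k$.

\paragraph{Step 3: the limit.}
Because $\PN q_{\wh\eta}=c$, we have $\PN w_k(\cdot;\wh\eta)=c\wh\pi_k$. The mean value theorem, \eqref{eq:lln} and \eqref{eq:eta} then give
\begin{equation}\label{eq:pi}
c(\wh\pi-\pi^o)=\PN h_{\wh\eta}=\PN\psi+o_p(N^{-1/2}),\qquad \psi=h+b\T J^{-1}s,
\end{equation}
where $h=h_{\eta^o}$ has mean zero.

Apply \eqref{eq:clt} to $(J^{-1}s,\psi)$. Since $\E(s\mid X)=0$,
\[
\Cov(J^{-1}s)=J^{-1},\qquad\Cov(J^{-1}s,\psi)=J^{-1}b,\qquad\Cov(\psi)=\sigma^2 .
\]
Since $D-q^o=s\T e$ and $e\T\nabla h=(1-q^o)h$,
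\[
\Cov(J^{-1}s,D)=e,\qquad \Cov(\psi,D)=\E(q^oh)+b\T e=\E h=0 .
\]
Thus $\sqrt N(\wh\eta-\eta^o,\wh\pi-\pi^o)\xrightarrow{d}N(0,\Omega)$. The vector $(\wh\lambda_1,\wh\lambda_2,\wh\theta)$ is the image of $(\wh\eta,\wh\pi)$ under the map that defines $A$, so the delta method completes the proof. \qed

\section{Proofs of Theorems \ref{th:wilks} and \ref{th:bayes}}

In this section $\eta$ ranges over a ball about $\eta^o$ of radius $o_p(1)$, and all $o_p(1)$ terms are uniform on that ball. Put $y=\sqrt N(\eta-\wh\eta)$. By Taylor's formula and \eqref{eq:lln},
\begin{equation}\label{eq:quad}
2\{L(\wh\eta)-L(\eta)\}=\{1+o_p(1)\}\,y\T Jy .
\end{equation}

\paragraph{Theorem \ref{th:wilks}(a).}
Let $\wt\eta$ maximize $L$ on $B\cap\{\beta_1=0\}$. This set contains $\eta^o$, so $\wt\eta-\eta^o=O_p(N^{-1/2})$ as in Step~1. The point $\tau(\wt\eta,\bar g)$ has $\beta_1=0$, and hence $\alpha_1=0$ because it has feasible weights. The argument of \eqref{eq:squeeze}, applied within the null set, shows that the restricted maximum of $\ell_N$ is $L(\wt\eta)$.

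Minimizing \eqref{eq:quad} over $\{\beta_1=0\}$ gives
\[
R_N=\{1+o_p(1)\}\,N\wh\beta_1\T W^{-1}\wh\beta_1,
\]
where $W$ is the $\beta_1$ block of $J^{-1}$. The vector $e$ has no slope coordinates, so $W$ is also the $\beta_1$ block of $\Omega$. The limit is therefore $\chi^2_p$. \qed

\paragraph{Theorem \ref{th:wilks}(b).}
The point $\tau(\eta,g)$ has $\pi=\pi^o$ exactly when
\begin{equation}\label{eq:one}
\sum_ig_ih_\eta(x_i)=0 .
\end{equation}
We first compute the cost of this constraint by the scalar argument of \citet{owen}. Let $G(t)=\PN\log(1+th_\eta)$ for $|t|<1$, recalling that $|h_\eta|\le1$. For any $g$ satisfying \eqref{eq:one}, the numbers $Ng_i\{1+th_\eta(x_i)\}$ have average one. Hence $-\sum_i\log(Ng_i)\ge NG(t)$.

Now $G'(0)=\PN h_\eta=o_p(1)$ and $G''\le-\PN h_\eta^2/4$, so $G$ has a stationary point $t^*=o_p(1)$. The weights $g_i=N^{-1}\{1+t^*h_\eta(x_i)\}^{-1}$ satisfy \eqref{eq:one}, sum to one, and attain the bound. Since $G''=-v+o_p(1)$ between $0$ and $t^*$,
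\[
\min_{g:\ \eqref{eq:one}}\Big\{-2\sum_i\log(Ng_i)\Big\}=2NG(t^*)=\frac{N(\PN h_\eta)^2}{v+o_p(1)}.
\]

Put $Z=c\sqrt N(\wh\pi-\pi^o)$. By \eqref{eq:pi}, $\sqrt N\,\PN h_\eta=Z+\{b+o_p(1)\}\T y$. So twice the loss in \eqref{eq:key}, relative to its maximum $L(\wh\eta)$, is
\[
Q(\eta)=\{1+o_p(1)\}\,y\T Jy+\frac{[Z+\{b+o_p(1)\}\T y]^2}{v+o_p(1)} .
\]
For any $b$, positive definite $J$ and $v>0$, the Cauchy--Schwarz inequality gives
\[
Z^2=\{(Z+b\T y)-b\T y\}^2\le(v+b\T J^{-1}b)\{(Z+b\T y)^2/v+y\T Jy\}.
\]
Applying this with the perturbed coefficients in $Q$ gives $Q(\eta)\ge Z^2/\sigma^2+o_p(1)$.

The value $Z^2/\sigma^2+o_p(1)$ is attained at $y=-J^{-1}bZ/\sigma^2=O_p(1)$. For this $\eta$ and its minimizing $g$, we have $\max_i|Ng_i-1|=o_p(1)$. So $\tau(\eta,g)$ tends to $\theta^o$, lies in $\Theta$, and belongs to $S_N$. The restricted supremum may therefore be taken over $S_N$, where $\eta(\theta)\to\eta^o$ uniformly by Lemma~\ref{lem:cons} and the lower bound applies. Hence $R_N^*(\pi^o)=Z^2/\sigma^2+o_p(1)$, and $Z\xrightarrow{d}N(0,\sigma^2)$ by Theorem~\ref{th:main}. \qed

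\paragraph{Theorem \ref{th:bayes}.}
The posterior $\phi(x;\theta)$ is the logistic function of $z\T(\eta_1-\eta_2)$ at $\eta=\eta(\theta)$. Hence $|\phi(x;\wh\theta)-\phi(x;\theta^o)|\le\|z\|\,\|\wh\eta-\eta^o\|$. By (C2), $\int\|z\|\,dP_t=\E(q^o\|z\|)/c$ is finite, and \eqref{eq:eta} gives the rate. \qed

\section{Proofs of Theorem \ref{th:id} and Proposition \ref{prop:cond}}

Both use the following classical fact.

\begin{lemma}\label{lem:exp}
If $\sum_ka_k(x)e^{x\T\beta_k}=0$ on a set of positive Lebesgue measure, with finitely many distinct $\beta_k$ and polynomials $a_k$, then every $a_k$ is zero.
\end{lemma}

\begin{proof}
The sum is real analytic, so it vanishes everywhere. Discard the terms with $a_k=0$, and suppose some remain. Choose $u$ such that the numbers $u\T\beta_k$ are distinct and every $a_k(u)\ne0$. Along $x=tu$ with $t\to\infty$, the term with the largest $u\T\beta_k$ dominates the others, a contradiction.
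\end{proof}

\paragraph{Theorem \ref{th:id}.}
The function $r_\theta$ contains two distinct exponentials with nonzero coefficients. By Lemma~\ref{lem:exp}, after a possible exchange of labels, $\beta_k^*=\beta_k$ and $\pi_k^*\Lambda_k^*=\pi_k\Lambda_k$ for $k=1,2$. Integrating against $P_s$ gives $\pi_k^*=\pi_k$, and then $\alpha_k^*=\alpha_k$. \qed

\paragraph{Proposition \ref{prop:cond}.}
(a) The first claim follows from $q_\eta\le1$. For the second, $q_\eta\le e^{\delta\|z\|}q^o$ when $\|\eta-\eta^o\|\le\delta$. So the expectation in (C2) is at most $c\int\|z\|^2e^{\delta\|z\|}dP_t$. This is finite for small $\delta$, because $P_t$ has a moment generating function near zero.

(b) Lemma~\ref{lem:exp} gives (C3). For (C4), write $\eta(\theta_j)=(\eta_{1j},\eta_{2j})$. Every subsequence has a further subsequence along which
\[
e^{z\T\eta_{1j}}+e^{z\T\eta_{2j}}\to e^{z\T\eta^o_1}+e^{z\T\eta^o_2}\quad\text{a.s.,}
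\]
and along which each $\eta_{kj}$ either converges, or tends to infinity in norm with a limiting direction $u$. In the latter case $z\T u\ne0$ a.s., so $e^{z\T\eta_{kj}}$ tends to $0$ or $\infty$ at almost every point. The limit of the sum is finite, so this term tends to $0$ a.s.

The right side is thus a.s.\ the sum of the limits of those components whose parameters converge. By Lemma~\ref{lem:exp}, both components converge, and the limit of $\eta(\theta_j)$ is $\eta^o$ or $\eta^{o\dagger}$.

(c) The first claim follows by passing to convergent subsequences in $\Theta$. For the second, (C3) provides $2p+2$ points in the support of $X$ at which the gradients $\nabla q^o$ are linearly independent. By the inverse function theorem, the values of $q_\eta$ at these points determine $\eta$ near $\eta^o$. Continuous functions that agree a.s.\ agree on the support, so $q_\eta=q^o$ a.s.\ forces $\eta=\eta^o$ for $\eta$ near $\eta^o$. \qed

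\end{document}
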